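# Strong Equivalence of Programs with Recursive Aggregates: When First-Order Logic Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Fandinno and Hansen reduced the strong equivalence of programs with recursive aggregates, under the semantics of `clingo` and `dlv`, to the truth of a classical sentence in all *standard* interpretations. We determine when the restriction to standard interpretations can be removed. Our programs are finite, not necessarily safe, and free of function symbols and arithmetic terms. They may use all five aggregate operations of Abstract Gringo, and symbolic constants are ordered like the natural numbers. A fragment is given by the permitted combinations of operation, comparison and guard, and by whether two variables may be compared by order. We prove that in every fragment strong equivalence is complete for one of coNEXPTIME, $\Sigma^0_1$, $\Pi^0_2$ and $\Pi^1_1$, with an explicit criterion for each case. In the first case we give a decision procedure, and in the second a translation to ordinary first-order validity. In the other two, no computable translation of this kind exists.

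## 1 Introduction

In answer set programming (ASP), one group of rules can replace another in every program exactly when the two are *strongly equivalent* (Lifschitz, Pearce, and Valverde 2001). Without aggregates, this property reduces to classical logic (Pearce, Tompits, and Woltran 2001; Lin 2002), and it is coNEXPTIME-complete for function-free programs with variables (Eiter et al. 2005). Aggregates complicate the picture. When they are used recursively, `clingo` (Ferraris 2011; Gebser et al. 2015) and `dlv` (Faber, Pfeifer, and Leone 2011) can even disagree about their meaning. A familiar recursive aggregate occurs in the Company Control encoding:

```
controls(C1,C3) :- company(C1), company(C3),
                   #sum{P,C2 : ctrStk(C1,C2,C3,P)} > 50.        (1)
```

Fandinno and Hansen (2025, Theorem 12) proved that, under either semantics, two finite programs with `count` and `sum` are strongly equivalent iff a certain three-sorted sentence holds in all standard interpretations. These interpretations fix the meaning of ground terms, tuples, set membership and the aggregate operations. A first-order prover does not know these meanings, so the theorem leaves open whether there is a complete proof method.

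Later work extends the semantics to user-defined functions, again over standard interpretations (Cabalar et al. 2026). For counting, Fandinno and Lifschitz (2025) strengthen the deductive system of Lifschitz (2022) and obtain completeness through rules with infinitely many premises. Undecidability is known for other extensions of ASP (Eiter and Kiesel 2020; Cabalar et al. 2025).

In this paper, we identify the fragments in which standard interpretations can be dispensed with. We keep the function-free syntax of Fandinno and Hansen, add the operations `sum+`, `min` and `max`, and order the symbolic constants like the natural numbers. There are two positive cases.

- If every aggregate test stays true when its set grows, strong equivalence is decidable in coNEXPTIME. Order comparisons, negation inside aggregates, binary thresholds and tests for infinity are all allowed.
- If every test counts only up to a finite threshold and no two variables are compared by order, strong equivalence reduces to plain first-order validity.

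Every other fragment is $\Pi^0_2$-complete or $\Pi^1_1$-complete, and a topological condition tells which. For instance, the test in rule (1) alone gives a $\Pi^1_1$-complete fragment, whereas the same test with `#sum+` gives a decidable one. The results hold for `clingo`, for `dlv`, and for comparisons across the two.

## 2 Preliminaries

**Syntax of programs with aggregates.** The set $G$ of ground terms is ordered as
$$\mathit{inf}<\dots<-1<0<1<\dots<c_1<c_2<\dots<\mathit{sup},$$
where the $c_i$ are the symbolic constants. Fandinno and Hansen leave the order among symbolic constants unspecified; we fix it throughout. Numerals and the indices $i$ are written in binary.

A *term* is a ground term or a variable. A *basic literal* is an atom $p(\mathbf t)$ or a comparison $t\prec t'$, preceded by at most two occurrences of *not*. Here $\prec$ is one of $=,\ne,<,>,\le,\ge$. An *aggregate atom* is $\mathit{op}\{E\}\prec u$, where the *guard* $u$ is a term and $E$ is $t_1,\dots,t_k:l_1,\dots,l_m$, with $k\ge1$ terms $t_i$ and basic literals $l_j$. An *aggregate literal* is an aggregate atom preceded by at most two occurrences of *not*.

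A *rule* is $\mathit{Head}\text{ :- }B_1,\dots,B_n$, where each $B_i$ is a basic or aggregate literal and the head is an atom or $\bot$. In the latter case the rule is a *constraint*. A variable is *global* if it occurs outside the braces of aggregates, and *local* otherwise. *Instances* of a rule substitute ground terms for its global variables. A *program* is a set of rules.

The operations are those of Gebser et al. (2015). The *weight* of a tuple is its first member if that is a numeral, and $0$ otherwise. On a set of tuples:

- $\mathit{count}$ gives the cardinality, or $\mathit{sup}$ if the set is infinite;
- $\mathit{sum}$ adds the weights, and gives $0$ if infinitely many tuples have nonzero weight;
- $\mathit{sum}^+$ adds the positive weights, and gives $\mathit{sup}$ if infinitely many tuples have positive weight;
- $\mathit{max}$ gives the greatest first member, with value $\mathit{inf}$ on the empty set and $\mathit{sup}$ on infinite sets; $\mathit{min}$ is dual.

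**Semantics.** Let $H\subseteq I$ be sets of ground atoms, and consider an instance of a rule. By $E^I$ we denote the set of instances of $t_1,\dots,t_k$ whose conditions hold in $I$. This defines classical satisfaction $I\models L$ for all literals. The set $E^{H,I}$ is defined likewise, except that atoms not preceded by *not* are evaluated in $H$.

For $x\in\{\mathit{cli},\mathit{dlv}\}$, we write $\langle H,I\rangle\models_x L$ if $I\models L$ and, in addition:

- for $x=\mathit{dlv}$: $H\models L$;
- for $x=\mathit{cli}$: $L\in H$ if $L$ is an atom, and $\mathit{op}(E^{H,I})\prec u$ if $L$ is $\mathit{op}\{E\}\prec u$.

The pair $\langle H,I\rangle$ is an *$x$-model* of a program if every rule instance meets two conditions. If $I$ satisfies the body, the head belongs to $I$. If $\langle H,I\rangle$ satisfies the body under $\models_x$, the head belongs to $H$. A set $I$ is an *$x$-answer set* if $\langle I,I\rangle$ is an $x$-model and no $\langle H,I\rangle$ with $H\subsetneq I$ is.

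This spells out the agg-ht-models of Fandinno and Hansen in terms of sets of atoms. (We read their `dlv` translation of *not* $A$ as containing the `dlv` translation of $A$, as in their examples.) For `count` and `sum`, their Theorems 5 and 6 identify these answer sets with those of `clingo` and `dlv`.

**Strong equivalence.** Fix $x,y\in\{\mathit{cli},\mathit{dlv}\}$. We write $\Pi_1\equiv\Pi_2$ if the $x$-answer sets of $\Pi_1\cup\Pi$ are the $y$-answer sets of $\Pi_2\cup\Pi$ for every program $\Pi$ whose $x$-models and $y$-models coincide. For $x=y$ this is ordinary strong equivalence. All our results hold for each choice of $x$ and $y$.

The next statement is Theorems 7–9 of Fandinno and Hansen (2025). The appendix recalls the argument, which works for any operations.

**Proposition 1.** *$\Pi_1\equiv\Pi_2$ iff the $x$-models of $\Pi_1$ are the $y$-models of $\Pi_2$.*

From now on, $\Pi_1$ and $\Pi_2$ are finite.

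## 3 Strong Equivalence Without Set Symbols

Give each predicate $p$ of the two programs a copy $\hat p$. A *structure* interprets these predicates over $G$; ground terms and comparisons keep their meaning. An *aggregate formula* is $\mathit{op}\{\mathbf t:\varphi\}\prec u$, where $\varphi$ is quantifier-free and the local variables are bound by the braces. A *positive formula* is built from quantifier-free formulas and aggregate formulas using $\wedge$ and $\vee$. We write $\exists U$ for the existential closure of $U$.

For a literal $L$, obtain $L^{\mathit{dlv}}$ as follows. Read *not* as $\neg$ in basic literals. In front of an aggregate atom, delete *not not*, and absorb a single *not* by complementing the comparison symbol. Obtain $\hat L$ from $L^{\mathit{dlv}}$ by putting hats on all predicates. Obtain $L^{\mathit{cli}}$ by putting hats only on the occurrences that lie in the scope of *not* in $L$.

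Let $U^x(\Pi)$ be the disjunction of the formulas $p(\mathbf X)\wedge\neg\hat p(\mathbf X)$, for all predicates $p$, and of the formulas
$$\bigwedge_i\hat B_i\wedge\Big(\neg\widehat{\mathit{Head}}\vee\big(\bigwedge_iB_i^x\wedge\neg\mathit{Head}\big)\Big),$$
for all rules of $\Pi$. Put $U_1=U^x(\Pi_1)$ and $U_2=U^y(\Pi_2)$. Both formulas are positive.

**Proposition 2.** *$\Pi_1\equiv\Pi_2$ iff every structure satisfies $\exists U_1\leftrightarrow\exists U_2$.*

A structure *separates* a pair $(U,W)$ if it satisfies $\neg\exists U\wedge\exists W$. Thus strong equivalence fails iff $(U_1,U_2)$ or $(U_2,U_1)$ can be separated.

For all programs, integer addition can take the place of sets and aggregate operations.

**Proposition 3.** *From $\Pi_1$ and $\Pi_2$ with the five operations above, one can compute in polynomial time a first-order sentence over the sorts $G$ and $\mathbb Z$, whose only interpreted symbols are ground terms, comparisons and integer addition, such that $\Pi_1\equiv\Pi_2$ iff the sentence holds under every interpretation of its other symbols.*

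The proof uses partial sums. It is in the spirit of the recursive axioms for aggregates of Fandinno, Hansen, and Lierler (2024) and Fandinno and Lifschitz (2025). We now ask when the standard domain can be dropped as well.

## 4 Forms of Aggregates and Fragments

The *form* of $\mathit{op}\{E\}\prec u$ is $(\mathit{op},\prec,u)$ if $u$ is ground, and $(\mathit{op},\prec,*)$ if $u$ is a variable. A single *not* complements $\prec$, and *not not* leaves the form unchanged. The formula $U^x(\Pi)$ uses the same forms as $\Pi$.

A *fragment* consists of the finite programs whose aggregate literals have forms in a given set. It is either *ordered* or *unordered*. Unordered fragments forbid $<,>,\le,\ge$ between two variables. They still allow comparisons such as $X\ne Y$ and $X<5$.

**Profiles.** For $M\ge1$, let
$$K_M=\{\mathit{inf},-M,\dots,M,c_1,\dots,c_M,\mathit{sup}\}.$$
The rest of $G$ consists of three *tails*: the numerals below $-M$, the numerals above $M$, and the symbolic constants after $c_M$. The *$M$-classes* are these tails and the singletons of $K_M$.

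Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The *$M$-profile* of a set $\Delta$ of nonempty tuples is the vector $q$ whose entry $q_C\in\overline{\mathbb N}$ is the number of tuples with first member in the class $C$. By $q|N$ we denote the vector with entries $\min(q_C,N)$.

**Definition 1.** A form $(\mathit{op},\prec,u)$ with ground guard is a *profile form* if there are $M$ and a set $Q$ of vectors such that $\mathit{op}(\Delta)\prec u$ iff the $M$-profile of $\Delta$ lies in $Q$. We require $Q$ to be Presburger-definable once the set of infinite entries is fixed. The form is

- *increasing* if $Q$ is upward closed;
- *open* if for each $q\in Q$ there is $N$ such that $q'|N=q|N$ implies $q'\in Q$;
- *bounded* if a single $N$ works for all $q\in Q$.

We also call $(\mathit{max},\ge,*)$, $(\mathit{max},>,*)$, $(\mathit{min},\le,*)$ and $(\mathit{min},<,*)$ increasing. No other form is increasing, open or bounded.

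Openness is meant in the product topology, with $\overline{\mathbb N}$ the one-point compactification of $\mathbb N$. By compactness, $Q$ is bounded iff $Q$ and its complement are both open. Enlarging $M$ changes none of the three properties, because merging classes is a monotone continuous map on profiles with a monotone continuous right inverse.

Here are some typical forms, with $k$ a numeral.

| Test | Properties |
|---|---|
| $\mathit{count}\prec k$, $\mathit{sum}^+\prec k$ | bounded; increasing for $\ge$ and $>$ |
| $\mathit{count}=\mathit{sup}$, $\mathit{max}\ge k$, $\mathit{min}\le k$ | increasing, not open |
| $\mathit{count}<\mathit{sup}$, $\mathit{max}\le k$, $\mathit{min}\ge k$ | open, not bounded, not increasing |
| $\mathit{sum}\prec k$ | not a profile form |

For the last row, note that one weight from each numeric tail can produce any total. A `sum` test whose ground guard is not a numeral is constant.

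From here on we also allow any fixed finite collection of additional profile forms, with operation names of their own. An example is "the set has finite even size".

## 5 Strong Equivalence Without Standard Interpretations

Choose $M$ large enough for the ground terms and profile forms of $\Pi_1$ and $\Pi_2$. Take a one-sorted signature with equality, containing the predicates $p$ and $\hat p$, the constants in $K_M$, a unary predicate for each tail, and a binary predicate $R$. Let the sentence $\mathit{AX}_M$ state that

- the constants are distinct, and the tails partition the remaining elements;
- $R$ is irreflexive and transitive;
- each tail is nonempty, and each of its elements has an $R$-successor in it.

Membership in an $M$-class $C$ is now an atomic formula $C(X)$.

Let $U$ be a positive formula with bounded forms and no order comparison between variables. We define a first-order formula $U^\flat$. Evaluate ground comparisons, and replace each order comparison between a variable and a ground term by a disjunction of classes. Replace each aggregate formula by the Boolean combination, determined by its truncated profiles, of the formulas
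$$\exists\mathbf Y^1\cdots\mathbf Y^j\Big(\bigwedge_i\big(\varphi^i\wedge C(t_1^i)\big)\wedge\bigwedge_{i<i'}\mathbf t^i\ne\mathbf t^{i'}\Big)\qquad(j\le N).$$
The superscript $i$ indicates the $i$-th copy of the local variables $\mathbf Y$. This extends the usual expansion of counting with a fixed bound (Lee, Lifschitz, and Palla 2008; Lifschitz 2022).

**Theorem 4.** *Let $\Pi_1$ and $\Pi_2$ belong to an unordered fragment whose forms are all bounded. Then $\Pi_1\equiv\Pi_2$ iff*
$$\mathit{AX}_M\to(\exists U_1^\flat\leftrightarrow\exists U_2^\flat)$$
*is valid in classical first-order logic. This sentence is computable from the programs.*

Consider, for example, the rules

```
p(1) :- #count{X : q(X), not r(X)} < 1.
p(1) :- not #count{X : q(X), not r(X)} >= 1.
```

Let $A$ be $\neg\exists X(\hat q(X)\wedge\neg\hat r(X))$, and let $A'$ be $A$ with $q$ in place of $\hat q$. Under `clingo`, the first rule contributes $A\wedge(\neg\hat p(1)\vee(A'\wedge\neg p(1)))$. The second contributes the same formula with $A$ in place of $A'$. When $q\subseteq\hat q$, $A$ implies $A'$, so the rules are strongly equivalent. Fandinno and Hansen showed that their `sum` counterparts are not.

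The second positive result allows order comparisons and forms that are not bounded.

**Theorem 5.** *In a fragment whose forms are all increasing, ordered or not, strong equivalence is in coNEXPTIME.*

Finite counterexamples do not suffice here. The rule `p :- #count{X : q(X)} = #sup` differs from the empty program only when $q$ is infinite, and other rules may force infinitely many sets to be finite.

*Proof sketch.* If $\exists U$ is false in a structure, it is false in every substructure. We extract a substructure, order-isomorphic to $G$, that keeps $\exists W$ true and consists of a finite part followed by indistinguishable blocks. In it, a set defined by an aggregate is infinite iff it reaches a block beyond its parameters. Such a structure can therefore be guessed and checked in exponential time. ∎

The extraction of a homogeneous substructure is the method of Ramsey (1930) for universal sentences. Horbach, Voigt, and Weidenbach (2017) decide universal sentences with simple constraints over the ordered integers. What we add is the treatment of finiteness and infinity conditions.

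Our main result shows that Theorems 4 and 5 leave out no fragment that admits a first-order reduction.

**Theorem 6.** *For every fragment $\mathcal F$, deciding $\Pi_1\equiv\Pi_2$ for programs known to lie in $\mathcal F$ is*

1. *coNEXPTIME-complete, if all forms of $\mathcal F$ are increasing;*
2. *$\Sigma^0_1$-complete, if case 1 does not apply, $\mathcal F$ is unordered, and all its forms are bounded;*
3. *$\Pi^0_2$-complete, if cases 1 and 2 do not apply, $\mathcal F$ is unordered, and all its forms are open;*
4. *$\Pi^1_1$-complete in all remaining cases.*

*Reductions are many-one, and run in polynomial time in case 1. All lower bounds hold for programs consisting of constraints.*

*Proof sketch.* A profile form that is not increasing lets constraints express existential quantifiers. If a form is open but not bounded, violating one constraint can force one set to be finite. If a profile form is not open, satisfying one constraint can force a whole family of sets to be finite, which pins down the natural numbers. Order comparisons, sums and variable guards pin them down by other means. The upper bound in case 3 approximates open forms by bounded ones. ∎

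That a finiteness quantifier obstructs axiomatization goes back to Mostowski (1957). In rule bodies its polarity matters. The test $\mathit{count}=\mathit{sup}$ alone falls under case 1. In unordered fragments, $\mathit{count}<\mathit{sup}$ alone falls under case 3, and the two together under case 4.

**Corollary 7.** *Strong equivalence in $\mathcal F$ reduces computably to first-order validity, or to consequence from a recursively enumerable first-order theory, iff case 1 or case 2 applies. In case 4 it does not even reduce to consequence from the set of all true sentences of arithmetic.*

For the language of Fandinno and Hansen, with constant tests disregarded, a reduction thus exists exactly when `sum` and variable guards are absent and one of the following holds:

- every test is a lower bound on a count;
- every guard is a numeral and the fragment is unordered.

## 6 Discussion and Conclusions

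We have replaced truth in standard interpretations by a decision procedure or by first-order validity in every fragment where this is possible, and found the exact degree of every other fragment. The degree is the same for `clingo` and `dlv`. Recursion through aggregates does not raise it, since the lower bounds use only constraints.

The classification concerns fragments, so a particular equivalence in a hard fragment may still have a short proof. Our lower bounds use unsafe rules and infinite answer sets, both of which the framework of Fandinno and Hansen admits. We have not classified equivalence restricted to finite answer sets, fragments that limit the variables of aggregate elements, or programs with arithmetic terms.

## Proof of Results

### A.1 Proofs of Sections 2 and 3

*Proof of Proposition 1.* Equality of models is preserved when an admissible context is added, and models determine answer sets. This gives one direction.

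For the other, note that $\langle I,I\rangle$ is a model under either semantics iff $I$ is a classical model. If some $I$ classically satisfies exactly one of the programs, the facts in $I$ form a distinguishing context.

Otherwise, suppose that $\langle H,I\rangle$ is a model of exactly one program, each under its own semantics. Then $I$ satisfies both and $H\ne I$. Take the context consisting of the facts in $H$ and the rules $a\text{ :- }b$ for $a,b\in I\setminus H$. It has the same models under both semantics, and those with second component $I$ are $\langle H,I\rangle$ and $\langle I,I\rangle$. So $I$ is an answer set of exactly one of the two extended programs. ∎

*Proof of Proposition 2.* If some $p$ is not contained in $\hat p$, both sentences hold. The other structures correspond to pairs $H\subseteq I$, with $p$ read in $H$ and $\hat p$ in $I$. In such a structure, $\hat L$ expresses $I\models L$, and $\hat L\wedge L^x$ expresses $\langle H,I\rangle\models_xL$. Hence $\exists U^x(\Pi)$ says that the pair is not an $x$-model of $\Pi$. Apply Proposition 1. ∎

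*Proof of Proposition 3.* Consider an expression $\mathit{op}\{t_1,\dots,t_k:\varphi\}$ in $U_1$ or $U_2$, with free variables $\mathbf X$ and local variables $\mathbf Y$. Suppose first that $\mathit{op}$ is $\mathit{count}$, $\mathit{sum}$ or $\mathit{sum}^+$. Introduce fresh functions $e_1,\dots,e_k,s,v$ and first-order axioms stating the following.

1. The map $n\mapsto(e_1(n),\dots,e_k(n))$ is a bijection from $\mathbb N$ onto $G^k$.
2. $s(\mathbf X,0)=0$, and $s(\mathbf X,n+1)=s(\mathbf X,n)+\delta$ for $n\ge0$. Here $\delta=0$ unless $\exists\mathbf Y(\varphi\wedge\bigwedge_ie_i(n)=t_i)$. In that case $\delta$ is, according to $\mathit{op}$, the number $1$, the weight of the tuple, or the positive part of that weight.
3. If $s(\mathbf X,n)$ is eventually constant, $v(\mathbf X)$ is that constant. Otherwise $v(\mathbf X)$ is $0$ for $\mathit{sum}$ and $\mathit{sup}$ for the other two operations.

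The partial sums are eventually constant iff only finitely many increments are nonzero. So the axioms force $v(\mathbf X)$ to be the value of the aggregate.

For $\mathit{min}$ and $\mathit{max}$, first introduce these symbols for the count of the same set. The three cases defining the value $v(\mathbf X)$ are then first-order.

Every structure expands to a model of all these axioms. The required sentence says that the axioms imply $\exists U_1\leftrightarrow\exists U_2$, with each aggregate expression replaced by its term $v(\mathbf X)$. ∎

### A.2 Proofs of Section 5: Upper Bounds

Call a number *exponential* if it is at most $2^{P(n)}$, where $n$ is the input size and $P$ is a fixed polynomial. Choose an exponential $M$ such that $K_M$ contains the ground terms of the input and each of its profile forms is described by a set $Q$ of $M$-profiles.

**Lemma 8.** *Such an $M$ exists, and the following hold.*

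1. *A Presburger description of each $Q$ is computable. Membership in $Q$ is decidable in time polynomial in the length of the profile.*
2. *If $Q$ is bounded, a suitable $N$ is computable.*
3. *There is an exponential $N\ge1$ such that each upward closed $Q$ is closed under* capping*, that is, under replacing all finite entries above $N$ by $N$.*

*Proof.* Let the guard lie in $K_M$. A $\mathit{count}$ test is determined by the sum of the entries. A $\mathit{sum}^+$ test is determined by a weighted sum of the entries, in which the positive tail can be given weight $M+1$. A $\mathit{min}$ or $\mathit{max}$ test is determined by which entries are zero and which are infinite. Profile forms with $\mathit{sum}$ are constant. This gives items 1 and 3 for these operations, with any $N\ge M+1$.

For an additional form, $Q$ is the preimage of a fixed set $Q_0$ under the merging of classes. Item 1 follows by quantifier elimination for $Q_0$. If $Q_0$ is upward closed, it is generated by finitely many minimal vectors, by Dickson's lemma for $\overline{\mathbb N}$. Any $N$ bounding their finite entries satisfies item 3.

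For item 2, search for $N$ using the decidability of Presburger arithmetic. ∎

*Proof of Theorem 4.* Every structure expands to a model of $\mathit{AX}_M$ in which $U_i^\flat$ is equivalent to $U_i$. So validity implies strong equivalence by Proposition 2.

If the sentence is not valid, it fails in a countable model of $\mathit{AX}_M$. The three tails of this model are countably infinite, so there is a bijection onto $G$ that respects all $M$-classes. Transporting the predicates along it gives a structure in which $\exists U_1\leftrightarrow\exists U_2$ fails. Computability follows from Lemma 8. ∎

**Regular structures.** We turn to Theorem 5. The four increasing forms with variable guards can be eliminated from positive formulas. Indeed,
$$\begin{aligned}
\mathit{max}\{\mathbf t:\varphi\}\ge Z&\iff Z=\mathit{inf}\ \vee\ \mathit{count}\{\mathbf t:\varphi\wedge t_1\ge Z\}\ge1\ \vee\ \mathit{count}\{\mathbf t:\varphi\}\ge\mathit{sup},\\
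\mathit{max}\{\mathbf t:\varphi\}>Z&\iff \mathit{count}\{\mathbf t:\varphi\wedge t_1>Z\}\ge1\ \vee\ (Z\ne\mathit{sup}\wedge\mathit{count}\{\mathbf t:\varphi\}\ge\mathit{sup}),
\end{aligned}$$
and dually for $\mathit{min}$.

So fix positive formulas $U$ and $W$ with increasing profile forms. Take $M$ and $N$ from Lemma 8(3), and let $v\ge1$ bound all arities and the number of variables.

For an aggregate formula $\alpha$, values $\mathbf z$ of the free variables and an $M$-class $C$, let $\Delta_{\alpha,C}(\mathbf z)$ be the set of tuples collected by $\alpha$ whose first member is in $C$. A *support* of such a tuple is a list of values of the local variables that yields the tuple and satisfies the condition.

An *embedding* between structures is an order-preserving injection $G\to G$ that fixes $K_M$ pointwise and preserves and reflects all predicates. An embedding $\pi$ preserves $M$-classes and maps $\Delta_{\alpha,C}(\mathbf z)$ injectively into $\Delta_{\alpha,C}(\pi\mathbf z)$. Since $U$ is positive and its forms are increasing,
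$$U(\mathbf z)\text{ in the source implies }U(\pi\mathbf z)\text{ in the target.}\tag{2}$$

Given $b\ge M$ and $w\ge1$, define *block* $j\ge1$ as $K_{b+jw}\setminus K_{b+(j-1)w}$. It has $w$ elements in each tail. The *level* of a ground term is the index of its block, or $0$ if it lies in $K_b$. The level of a tuple is the greatest level of a member, and is $0$ for the empty tuple.

For a strictly increasing map $f$ on the positive integers, let $\tilde f$ fix $K_b$ and map each block $j$ onto block $f(j)$, preserving order. A structure is *$(b,w)$-regular* if every $\tilde f$ embeds it into itself.

**Lemma 9.** *If $(U,W)$ can be separated, then it is separated by a $(b,w)$-regular structure with $b$ and $w$ exponential.*

*Proof.* Let $\mathcal A$ be a separating structure, with $W(\mathbf z)$ true. Consider each aggregate formula $\alpha$ of $W$ that is true at $\mathbf z$, and each class $C$. If $\Delta_{\alpha,C}(\mathbf z)$ is finite, select $\min(N,|\Delta_{\alpha,C}(\mathbf z)|)$ of its tuples. If it is infinite, select an infinite sequence of distinct tuples. Select a support for every selected tuple.

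Let $\mathbf a_i$ be the concatenation of the supports of the $i$-th tuples of all the infinite sequences. Its length $w_0$ is exponential, and may be $0$. After passing to a subsequence, each coordinate of $\mathbf a_i$ is either constant or injective as a function of $i$.

Let $B$ contain $K_M$, the members of $\mathbf z$, the supports selected in the finite cases, and the constant coordinates. Pad $B$ so that it has the same number $b-M$ of elements in each tail. Then $b$ is exponential.

Put $w=w_0+1$. Choose sets $D_1,D_2,\dots$ and indices $i_1<i_2<\cdots$ such that

- $D_j$ consists of $w$ elements from each tail;
- $D_j$ contains the nonconstant coordinates of $\mathbf a_{i_j}$;
- $D_j$ is disjoint from some $K_m$ that contains $B\cup D_1\cup\dots\cup D_{j-1}$.

This is possible because an injective coordinate eventually leaves every $K_m$.

Color each set of $v$ indices by the isomorphism type of the ordered substructure induced on $B$ and the corresponding sets $D_j$. There are finitely many colors. By Ramsey's theorem there is an infinite homogeneous set of indices. Discard the other sets $D_j$ and renumber.

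Enumerating each tail outward gives an order isomorphism $\pi$ from $G$ onto $B\cup\bigcup_jD_j$. It fixes $K_M$, maps $K_b$ onto $B$, and maps block $j$ onto $D_j$. Let $\mathcal A'$ be the pullback of $\mathcal A$ along $\pi$.

The arguments of an atom lie in $K_b$ and in the blocks indexed by some set $S$ of size $v$. By homogeneity, the ordered substructures of $\mathcal A'$ given by $S$ and by $f(S)$ are isomorphic. The only order-preserving bijection between them is the restriction of $\tilde f$. Hence $\mathcal A'$ is regular.

By (2), $\exists U$ is false in $\mathcal A'$. At $\pi^{-1}\mathbf z$, the quantifier-free parts of $W$ keep their truth values. Each true aggregate formula keeps all tuples selected in the finite cases and infinitely many tuples from each selected sequence. Its new profile therefore dominates the capped old one, and the formula stays true by Lemma 8(3). So $\exists W$ holds in $\mathcal A'$. ∎

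**Lemma 10.** *For exponential $b$ and $w$, a $(b,w)$-regular structure has a description of exponential size, from which $\exists U$ and $\exists W$ can be evaluated in exponential time.*

*Proof.* Call a ground atom *compressed* if the nonzero levels of its arguments form an initial segment of the positive integers. Each atom is the image, under some $\tilde f$, of exactly one compressed atom. Regular structures thus correspond to arbitrary truth assignments to the compressed atoms, whose arguments all lie in $K_{b+vw}$.

Let $\mathbf z$ have level $\ell$. We claim that
$$\Delta_{\alpha,C}(\mathbf z)\text{ is infinite iff it contains a tuple of level greater than }\ell.\tag{3}$$
Only finitely many tuples of a given length have level at most $\ell$, which gives one direction. For the other, apply the maps $\tilde f$ that fix the first $\ell$ blocks and shift all later blocks by $1,2,\dots$.

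The blocks beyond $\ell$ that a support uses can be moved, in order, into positions among $\ell+1,\dots,\ell+v$. This does not change a tuple of level at most $\ell$. A tuple of greater level keeps a level above $\ell$, and its first member stays in the same class. By (3), the exact profile at $\mathbf z$ can therefore be computed by listing the supports of level at most $\ell+v$.

It remains to bound $\ell$. Suppose that $U(\mathbf z)$ holds. For each true aggregate formula $\alpha$ and each class $C$, select $\min(N,|\Delta_{\alpha,C}(\mathbf z)|)$ tuples if the set is finite, and one tuple of level above $\ell$ if it is infinite. Together with $\mathbf z$ and one support for each tuple, they meet at most
$$L=v+a(3M+6)Nv$$
blocks, where $a$ is the number of aggregate formulas.

Move these blocks to the first positions, by taking preimages under a suitable $\tilde f$. This turns $\mathbf z$ into some $\mathbf z'$ of level at most $L$. Quantifier-free parts keep their values. By (3), each profile considered dominates the capped old one. Hence $U(\mathbf z')$ holds.

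It thus suffices to try all $\mathbf z$ and all supports in $K_{b+(L+v)w}$. There are exponentially many. The same argument applies to $W$. ∎

*Proof of Theorem 5.* Guess one of the pairs $(U_1,U_2)$ and $(U_2,U_1)$, the numbers $b$ and $w$, and a regular structure. Check separation by Lemma 10. By Lemma 9 and Proposition 2, some guess succeeds iff $\Pi_1\not\equiv\Pi_2$. ∎

**Lemma 11.** *Strong equivalence is always in $\Pi^1_1$. In an unordered fragment whose forms are all open, it is in $\Pi^0_2$.*

*Proof.* Truth of $\exists U_i$ is an arithmetical property of the structure, so the first claim follows from Proposition 2.

For an open $Q$, let $Q^N$ contain those $q$ for which every $q'$ with $q'|N=q|N$ lies in $Q$. The sets $Q^N$ are bounded, grow with $N$, and have union $Q$. They are computable from $N$ by Lemma 8(1).

Let $U^N$ result from $U$ by replacing each $Q$ with $Q^N$. By positivity, $U(\mathbf z)$ holds iff $U^N(\mathbf z)$ holds for some $N$, and likewise for $W$. As in the proof of Theorem 4, the pair $(U,W)$ can be separated iff, for some $N$, the theory
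$$\{\mathit{AX}_M,\ \exists(W^N)^\flat\}\cup\{\neg\exists(U^{N'})^\flat:N'\ge1\}$$
has a model. Consistency of this computable theory is $\Pi^0_1$, uniformly in $N$. So failure of strong equivalence is $\Sigma^0_2$. ∎

### A.3 Proofs of Section 5: Lower Bounds

Under either semantics, $\langle H,I\rangle$ is a model of a constraint iff $I$ satisfies it classically. Hence, for a set $\Gamma$ of constraints and a constraint $\rho$,
$$\Gamma\not\equiv\Gamma\cup\{\rho\}\quad\text{iff some classical model of }\Gamma\text{ violates }\rho.\tag{4}$$
When $\rho$ is $\bot\text{ :- }0=0$, the right-hand side says that $\Gamma$ has a model.

A finite set $\Gamma$ of constraints *enforces* a condition on some predicates if their interpretations over $G$ that meet the condition are exactly those that extend to models of $\Gamma$. Auxiliary predicates are always fresh. We use the following observations without comment.

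- A universal sentence with comparisons allowed by the fragment is enforced by aggregate-free constraints, one for each clause of its conjunctive normal form.
- Consequently, any such quantifier-free formula can be named by a predicate and used in a body or as the condition of an aggregate.
- A variable guard $Z$ simulates a ground guard $u$ when $Z=u$ is added to the body.
- $\mathit{sum}^+\{1,\mathbf t:\varphi\}$ equals $\mathit{count}\{\mathbf t:\varphi\}$.

Fix an element $g_C$ of each class $C$. Every class is definable by comparisons with ground terms.

**Lemma 12.** *If a fragment has or simulates a profile form that is not increasing, or a form $(\mathit{sum},\prec,k)$ with $k$ a numeral, then it effectively enforces every first-order sentence whose comparisons it allows.*

*Proof.* There are quantifier-free definable sets of pairs $\Delta\subseteq\Delta'$ such that $\Delta$ passes the test and $\Delta'$ fails it.

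For a profile form, take $q\le q'$ with $q\in Q$ and $q'\notin Q$. Let $\Delta$ contain the pairs $(g_C,j)$ with $j$ a numeral and $1\le j\le q_C$, and define $\Delta'$ likewise from $q'$. For $\mathit{sum}$, take integers $m$ and $m'$ such that $m\prec k$ holds and $m'\prec k$ fails. Let $\Delta=\{(m,1)\}$ and $\Delta'=\Delta\cup\{(m'-m,2)\}$.

The constraint
$$\bot\text{ :- }a(\mathbf X),\ \mathit{op}\{S,T:(S,T)\in\Delta\vee((S,T)\in\Delta'\wedge r(\mathbf X,Y))\}\prec u$$
collects $\Delta'$ if $\exists Y\,r(\mathbf X,Y)$, and $\Delta$ otherwise. So it enforces
$$\forall\mathbf X\,(a(\mathbf X)\to\exists Y\,r(\mathbf X,Y)).\tag{5}$$

Given a prenex sentence $\mathsf Q_1X_1\cdots\mathsf Q_nX_n\,\varphi$, introduce predicates $a_0,\dots,a_n$. Require $a_0$ and the universal closures of
$$a_{i-1}(X_1,\dots,X_{i-1})\to\mathsf Q_iX_i\,a_i(X_1,\dots,X_i)\qquad\text{and}\qquad a_n(X_1,\dots,X_n)\to\varphi.$$
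Each requirement is universal or has the shape (5). ∎

**Lemma 13.** *Let $P$ be a set of $M$-profiles that is not open. There is a first-order formula $\Phi(\mathbf X)$ about predicates $r$ and $s$, without order comparisons between variables, with the following property. For each $\mathbf x$, the set $r(\mathbf x,\cdot)$ is finite iff the set of pairs $s(\mathbf x,\cdot,\cdot)$ can be chosen to satisfy $\Phi(\mathbf x)$ and to have its profile outside $P$.*

*Proof.* Take $q\in P$ and, for every $N$, a profile $q^N\notin P$ with $q^N|N=q|N$. Let $\Phi(\mathbf X)$ state the following for each class $C$.

- If $q_C$ is finite, exactly $q_C$ pairs in $s(\mathbf X,\cdot,\cdot)$ have their first member in $C$.
- If $q_C=\infty$, then $\forall Y(r(\mathbf X,Y)\to s(\mathbf X,g_C,Y))$.

If $r(\mathbf x,\cdot)$ is infinite, $\Phi(\mathbf x)$ forces the profile $q$. If it is finite, choose $N$ above its size and above all finite entries of $q$. Then $q^N$ agrees with $q$ on those entries and is at least $N$ on the others. So some set of pairs with profile $q^N$ satisfies $\Phi(\mathbf x)$. ∎

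**Lemma 14.** *The lower bounds in cases 1–3 of Theorem 6 hold.*

*Proof.* *Case 1.* Satisfiability of function-free $\exists^*\forall^*$ sentences without equality is NEXPTIME-hard (Lewis 1980). Replace the existential variables by symbolic constants, and convert the matrix to clauses in polynomial time by naming subformulas. As equality is absent, the result is satisfiable iff it has a Herbrand model over $G$. Apply (4).

In the next two cases Lemma 12 applies. Let $\mathit{RA}$ be Robinson arithmetic, written with predicates for the graphs of its functions. Its models satisfy all true $\Sigma_1$ sentences. Each nonstandard element of a model lies above all standard ones. The standard model has a copy on $G$.

*Case 2.* For a $\Sigma_1$ sentence $\sigma$, the sentence $\mathit{RA}\wedge\neg\sigma$ has a model on $G$ iff $\sigma$ is false. Enforce it and apply (4).

*Case 3.* Some form $(\mathit{op},\prec,u)$ is open but not bounded, so the complement $P$ of its set $Q$ is not open. For a $\Sigma_1$ formula $\sigma(X)$, let $\psi$ be
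$$\mathit{RA}\wedge\exists X\big(\neg\sigma(X)\wedge\forall Y(r(Y)\leftrightarrow Y\le_{\mathit{RA}}X)\big).$$
If $\psi$ has a model with $r$ finite, the witness $X$ is a standard number $m$, and $\sigma(m)$ is false. Conversely, if some $\sigma(m)$ is false, the standard model gives such a model of $\psi$.

Let $\Gamma$ enforce $\psi\wedge\Phi$, with $\Phi$ from Lemma 13 and $\mathbf X$ empty. Let $\rho$ be
$$\bot\text{ :- }\mathit{op}\{S,T:s(S,T)\}\prec u.$$
This constraint is violated iff the profile of $s$ lies outside $P$. By (4) and Lemma 13, $\Gamma\equiv\Gamma\cup\{\rho\}$ iff $\forall m\,\sigma(m)$ is true. This proves $\Pi^0_2$-hardness. ∎

**Lemma 15.** *In case 4 of Theorem 6, strong equivalence is $\Pi^1_1$-hard.*

*Proof.* We construct a satisfiable finite set $\Omega$ of constraints with two properties.

- In every model of $\Omega$, the predicate $\mathit{lt}$ orders the set $d$ in type $\omega$.
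- In the presence of $\Omega$, every first-order sentence about $\mathit{lt}$ and fresh predicates, relativized to $d$, can be effectively enforced.

This suffices. Over an order of type $\omega$, the recursion equations determine addition and multiplication, and fresh predicates act as existential set quantifiers. Truth of $\Sigma^1_1$ sentences then reduces to the existence of a model, and (4) applies.

In Cases A, C and D below, the second property comes from Lemma 12. A $\mathit{sum}^+$ form with variable guard is treated as the corresponding $\mathit{count}$ form.

*Case A: the fragment has a $\mathit{sum}$ form with a numeral or variable guard, or a form $(\mathit{count},\prec,*)$ with $\prec$ among $=,\ne,<,\le$.*

Lemma 12 applies, since none of the tests $\mathit{count}=0$, $\mathit{count}\ne1$, $\mathit{count}<1$ and $\mathit{count}\le0$ is increasing. Enforce that $d$ is the set of nonnegative numerals. Enforce that $\mathit{lt}\subseteq d\times d$ is a strict linear order on $d$ with a least element, in which every element has an immediate successor. Let $a_0,a_1,\dots$ be its first elements.

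Let $L(X,Y)$ be $\mathit{count}\{T:\mathit{lt}(T,X)\}\prec Y$, or
$$\mathit{sum}\{S,T:(S=-1\wedge\mathit{lt}(T,X))\vee(S=Y\wedge T=\mathit{inf})\vee(S=k\wedge T=\mathit{sup})\}\prec k.$$
At $X=a_n$ and $Y=m$, the count is $n$ and the sum is $m-n+k$. So there is a comparison symbol $\bowtie$ such that $L(a_n,m)$ holds iff $n\bowtie m$.

Write $\bowtie_{\mathit{lt}}$ for the same comparison taken in the order $\mathit{lt}$, and add the constraint
$$\bot\text{ :- }d(X),\ d(Y),\ L(X,Y),\ \neg(X\bowtie_{\mathit{lt}}Y).$$
It is satisfied when $\mathit{lt}$ is the usual order. In any model it has the following consequences.

- If $\bowtie$ is $=$ or $\ge$, the instance $X=a_m$, $Y=m$ gives $m\in\{a_0,\dots,a_m\}$.
- If $\bowtie$ is $>$, the instance $X=a_{m+1}$, $Y=m$ gives the same.
- If $\bowtie$ is $\ne$ or $<$, the instance $X=Y=a_n$ makes $L$ false, so $a_n\le n$.
- If $\bowtie$ is $\le$, the instance $X=a_{n+1}$, $Y=a_n$ makes $L$ false, so $a_n\le n$.

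In the last two cases $a_n=n$, because the $a_n$ are distinct. In all cases the $a_n$ exhaust $d$.

*Case B: the fragment has $(\mathit{count},\ge,*)$ or $(\mathit{count},>,*)$.*

Let $S$ be a quantifier-free definable set of numerals, and let $Y$ be a numeral or $c_1$. A body can test $\mathit{count}(S)\ge Y$: if only $>$ is available, use $\mathit{count}(S\cup\{\mathit{inf}\})>Y$. For $Y=c_1$ this tests whether $S$ is infinite.

Enforce that $d$ is the set of positive numerals and that $\mathit{lt}\subseteq d\times d$ is a strict linear order on $d$. Add
$$\bot\text{ :- }d(X),\ \mathit{count}\{T:\mathit{lt}(T,X)\}\ge X.$$
Each $m\in d$ now has fewer than $m$ predecessors, and distinct elements have different numbers of them. By induction, $m$ has exactly $m-1$. So $\mathit{lt}$ is the usual order, which does satisfy the constraint.

A body can now test $Y'=Y+1$ on $d$ by
$$\mathit{lt}(Y,Y'),\quad\mathit{count}\{T:T=0\vee T=Y\vee\mathit{lt}(T,Y)\}\ge Y'.$$

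To enforce (5) with witnesses in $d$, take a fresh predicate $h$ with $h(\mathbf X,\cdot)\subseteq d$. Require $a(\mathbf X)\to h(\mathbf X,1)$ and add
$$\begin{aligned}
&\bot\text{ :- }a(\mathbf X),\ \mathit{count}\{T:h(\mathbf X,T)\}\ge c_1,\\
&\bot\text{ :- }a(\mathbf X),\ h(\mathbf X,Y),\ \mathit{not}\ h(\mathbf X,Y'),\ Y'=Y+1,\ \mathit{not}\ r(\mathbf X,Y).
\end{aligned}$$
If $a(\mathbf x)$ holds, then $h(\mathbf x,\cdot)$ is finite and nonempty, and its greatest element is a witness. Conversely, a witness $y$ allows the choice $h(\mathbf x,\cdot)=\{1,\dots,y\}$. The last step in the proof of Lemma 12 now enforces all sentences relativized to $d$.

*Case C: the fragment has a $\mathit{min}$ or $\mathit{max}$ form with variable guard that is not increasing.*

We treat $\mathit{max}$; the argument for $\mathit{min}$ is dual. The comparison is one of $=,\ne,<,\le$. With guard $0$, each gives a profile form that is not increasing, so Lemma 12 applies.

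For $X\ne Y$, each of the tests
$$\mathit{max}\{X,Y\}=Y,\qquad\mathit{max}\{X,Y\}\ne X,\qquad\mathit{max}\{X\}<Y,\qquad\mathit{max}\{X,Y\}\le Y$$
is equivalent to $X<Y$. Here $\{X,Y\}$ abbreviates $\{T:T=X\vee T=Y\}$, and similarly for $\{X\}$. A constraint can therefore force a strict linear order $\mathit{lt}$ on $G$ to contain $<$, and hence to equal it. Let $d$ be the set of nonnegative numerals.

*Case D: none of the above.*

Every form is now a profile form or one of the four increasing forms with variable guard. Since case 1 of the theorem does not apply, some profile form is not increasing, and Lemma 12 applies. If the fragment is ordered, let $\mathit{lt}$ be $<$ on the set $d$ of nonnegative numerals.

Suppose that it is unordered. Since cases 2 and 3 do not apply, it has a profile form that is not open, or one of the four forms. With guard $0$, each of the four simulates a profile form that is not open. For $\mathit{max}$, an infinite set of tuples beginning with $\mathit{inf}$ passes the test while its finite subsets fail; $\mathit{min}$ is dual.

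Apply Lemma 13 to the set $Q$ of this form, with $r(X,Y)$ standing for $\mathit{lt}(Y,X)$. Enforce $\forall X\,\Phi(X)$ and that $\mathit{lt}$ is a strict linear order on $d=G$. Add
$$\bot\text{ :- }d(X),\ \mathit{op}\{S,T:s(X,S,T)\}\prec u.$$
Together these enforce that every element has finitely many predecessors. As $G$ is infinite, this says exactly that $\mathit{lt}$ has type $\omega$. ∎

*Proof of Theorem 6.* The upper bounds follow from Theorem 5, from Theorem 4 with the completeness theorem, and from Lemma 11. The lower bounds are Lemmas 14 and 15. ∎

*Proof of Corollary 7.* In cases 1 and 2, Theorems 5 and 4 give the reduction. Consequence from a recursively enumerable theory is $\Sigma^0_1$, which excludes cases 3 and 4. Consequence from true arithmetic is hyperarithmetical, and no $\Pi^1_1$-hard problem reduces to a hyperarithmetical set. ∎
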